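# PGS: Priority Graphlet Sampling and Tight Memory Bounds in Streaming Graphlet Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequencies of connected $k$-node subgraphs, called graphlets, extend the clustering coefficient to larger patterns. The best known streaming algorithms for them need either $O(\log N)$ passes and near-linear memory, or $O(1/c)$ passes and $\tilde O(N^{1+c})$ memory, where $N$ is the number of nodes. This paper shows that one pass in arbitrary order is enough. The memory is $\tilde\Theta(N)$ on general graphs and $\tilde\Theta(N^{1-1/\lfloor k/2\rfloor})$ on connected graphs, with no assumption on the degrees. More generally, we determine the one-pass memory, up to logarithmic factors, of every linear combination of graphlet counts, when the error is measured against the total number of graphlets. The exponent is given by an explicit formula involving the matching numbers of the patterns. The upper bound comes from a new algorithm, PGS (Priority Graphlet Sampling). The lower bounds hold for all randomized streaming algorithms.

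## 1 Introduction

A *graphlet* is a set of $k$ nodes that induces a connected subgraph. We write $\Gamma$ for their number. The share of each shape among the graphlets is a standard signature of a network, used for example to compare biological networks [1] and to build graph kernels [2]. For $k=3$ it carries the same information as the global clustering coefficient $\mathcal C$.

Streaming methods for this signature are of two kinds. The first kind counts one pattern to a relative error. Its memory depends on the number of copies and often on how they overlap [3]–[6]. The second kind samples graphlets and works on all graphs, but makes several passes and keeps at least $N$ bits [7], [8].

Our starting point is the PES algorithm of Etemadi and Lu [9]. It gives priority to edges adjacent to sampled edges and keeps the resulting wedges in a pool. Its authors observe that the pool needs a size proportional to $1/\mathcal C$, however large the graph is. Their analysis assumes a random order and drops the terms due to overlapping triangles. Still, it suggests that estimating the *share* of a pattern may be much cheaper than the worst-case bounds for counting indicate. We determine how cheap it is, for every pattern.

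For a connected graph $H$ on $k$ nodes with matching number $\nu(H)$, define

$$
\rho(H)=\begin{cases}(k-1)/2 & \text{if } H \text{ is a star},\\ \max\{\nu(H),\,k/3\} & \text{otherwise.}\end{cases}\tag{1}
$$

Suppose that $\Gamma\ge L$ is promised, where $1\le L\le N$. We prove that counting the copies of $H$ to within $\pm\varepsilon\Gamma$ in one pass takes $\tilde\Theta(N/L^{1/\rho(H)})$ bits. A linear combination of counts costs as much as its hardest term. General graphs correspond to $L=1$, and connected graphs behave like $L=N$. Table 1 gives examples.

**Table 1.** The exponent $\alpha$ in the one-pass memory $\tilde\Theta(N^\alpha)$ on connected graphs.

| $k$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| Copies of the star | 1/3 | 1/2 | 3/5 | 2/3 | 5/7 |
| Copies of $K_{2,k-2}$ | 1/2 | 1/2 | 1/2 | 4/7 | 5/8 |
| Frequency of any one induced shape | 1/2 | 1/2 | 2/3 | 2/3 | 3/4 |

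The paper makes three contributions: 1) a one-pass algorithm for all graphlet statistics on graphs of unrestricted degree (Theorem 2); 2) a matching lower bound for each statistic (Theorem 3); 3) tight bounds for graphlet frequencies, which show that for odd $k$ no constant number of passes improves on one (Corollaries 1 and 2).

## 2 Background and Related Work

Let $G$ be a simple graph on the nodes $\{1,\dots,N\}$ with $M$ edges and degrees $d_v$. Each edge arrives once, in an arbitrary order that is fixed in advance. The integer $k\ge3$ is a constant. A *pattern* is a connected graph on $k$ nodes, up to isomorphism. Table 2 lists the notation.

**Table 2.** Notation.

| Notation | Meaning |
|---|---|
| $\Gamma$ | Number of graphlets in $G$ |
| $\mathrm{sub}(H,G)$ | Number of copies of $H$, not necessarily induced; at most $k!\,\Gamma$ |
| $\mathrm{ind}(H,G)$ | Number of graphlets that induce $H$ |
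| $\mu_H$ | The frequency $\mathrm{ind}(H,G)/\Gamma$ |
| $F_s$ | The degree moment $\sum_v d_v^s$ |
| $V^*$ | Nodes in components with at least $k$ nodes |

A *statistic* is a function $f(G)=\sum_H c_H\,\mathrm{sub}(H,G)$, where $H$ ranges over patterns and the real coefficients are not all zero. Put $\rho(f)=\max\{\rho(H):c_H\ne0\}$. Every statistic satisfies $f(G)=\sum_{|S|=k}f(G[S])$. By inclusion and exclusion,

$$
\mathrm{ind}(H,G)=\sum_{H'}(-1)^{|E(H')|-|E(H)|}\,\mathrm{sub}(H,H')\,\mathrm{sub}(H',G).\tag{2}
$$

Hence the induced counts and their sum $\Gamma$ are statistics.

An algorithm *estimates $f$ with promise $L$* if, on every graph with $\Gamma\ge L$, it outputs $f(G)\pm\varepsilon\Gamma$ with probability at least $2/3$. It knows $N$, $L$ and $\varepsilon\in(0,1)$. Taking a median of independent runs raises the probability to any constant below one. Constants in $O$, $\Omega$ and $\Theta$ depend only on $k$ and $f$. A tilde also hides a polynomial in $\log N$ and $1/\varepsilon$. We assume that $N$ exceeds a suitable constant.

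### 2.1 Node-based methods

The oldest approach counts patterns in the subgraph induced by a random set of nodes [10]. Kallaugher, Kapralov and Price [4] showed that a form of node sampling is optimal among linear sketches on bounded-degree graphs. It uses $\tilde\Theta(M/T^{1/\tau})$ bits, where $T$ is the number of copies and $\tau$ is the fractional vertex cover number of the pattern. Their upper bounds restrict the degrees.

Bourreau et al. [7] order the nodes by degree and then draw uniform graphlets, using $O(\log n)$ passes and $\tilde O(n)$ memory on a graph with $n$ nodes. They also show that a constant number of passes cannot decide whether a graphlet exists in sublinear memory. Bressan et al. [8] estimate the frequencies in $O(1/c)$ passes with $\tilde O(N^{1+c})$ memory. They note that the known lower bounds leave room for constant passes with near-linear memory. For the frequencies, we reach this in a single pass. Unlike [7], we do not produce uniform samples.

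### 2.2 Edge-based methods

Another approach samples an edge and then follows the adjacent edges that arrive later [11], [12], [9]. Jha, Seshadhri and Pinar [13] combine an edge reservoir with a wedge reservoir and estimate a constant $\mathcal C$ in $O(\sqrt N)$ space, provided that wedges outnumber edges. Jayaram and Kallaugher [5] give the optimal one-pass bound for triangles in terms of their number and overlap. General patterns are treated by algebraic sketches in [3] and by three-pass sampling in [6]. Verbin and Yu [14] introduced Boolean hidden hypermatching to prove one-pass lower bounds for counting cycles.

PGS takes the rule of following adjacent edges from this line of work. It takes the combination of subsampling with CountSketch [15] from Indyk and Woodruff [16]. Sketches of the degree vector were used for multi-pass wedge sampling in [17]. The principle that the hardest term decides the cost of a linear combination has an analogue for exact counting time [18].

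## 3 Naive Node Sampling (NNS)

We begin with a simpler algorithm, which also introduces the tools that PGS needs. Node sampling fails when a few nodes lie in most of the copies. We show that, at error $\varepsilon\Gamma$, this can only happen for stars.

**Lemma 1.** *We have $|V^*|\le k\Gamma$ and $\sum_{v\in V^*}d_v^{k-1}=O(\Gamma)$.*

*Proof.* Every node of $V^*$ lies in a graphlet, which gives the first bound. A node together with $k-1$ of its neighbours is a graphlet, and each graphlet arises in this way at most $k$ times. Thus $\sum_v\binom{d_v}{k-1}\le k\Gamma$. Finally, $d_v^{k-1}=O\big(1+\binom{d_v}{k-1}\big)$. ∎

Let $H$ be a pattern other than the star, and let $K$ be a copy of $H$ in $G$. A node of $K$ is *inner* if it has degree at least two within $K$. Every edge of $K$ has an inner endpoint. Since $K$ is not a star, it therefore has at least two inner nodes.

Let $D_K$ be the largest degree in $G$ of a node of $K$. An edge has *rank* $i$ at its endpoint $u$ if it is the $i$th edge at $u$ in the stream. For $0<\beta<1$, call $K$ *regular* if:

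- (R1) every inner node $u$ has $d_u>\beta D_K$;
- (R2) $D_K\le\Gamma^{1/k}/\beta$;
- (R3) every edge of $K$ has rank greater than $\beta^kD_K$ at each of its inner endpoints.

**Lemma 2.** *All but $O(\beta\Gamma)$ copies of $H$ are regular.*

*Proof.* We count copies by choosing a rooted spanning tree of $H$, in $O(1)$ ways, and embedding it from the root down. All nodes used lie in $V^*$. Let $z$ be a node of $K$ with $d_z=D_K$.

Suppose (R1) fails at $u$. Take a spanning tree with two edges at $u$, and root it at $z$. Then $u$ has a child, for which there are at most $\beta d_z$ choices. Every other non-root node has at most $d_z$ choices. This gives $O(\beta d_z^{k-1})$ copies for each $z$.

Suppose (R1) holds and (R2) fails. Take an inner node $u\ne z$. Its degree exceeds $\beta d_z$. By Lemma 1 there are $O(\Gamma/(\beta d_z)^{k-1})$ such nodes in $V^*$. This is $O(\beta d_z)$, because $\Gamma<(\beta d_z)^k$. Rooting the tree at $z$ again gives $O(\beta d_z^{k-1})$ copies for each $z$.

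Suppose (R1) holds and (R3) fails for the edge $uv$ at its inner endpoint $u$. Take a spanning tree containing $uv$, and root it at $u$. Since $D_K<d_u/\beta$, there are at most $\beta^{k-1}d_u$ choices for $v$. Each of the other $k-2$ nodes has at most $d_u/\beta$ choices. This gives $O(\beta d_u^{k-1})$ copies for each $u$.

Summing over the roots with Lemma 1 completes the proof. ∎

We cannot store all degrees, so we sketch them. For an integer vector $x$ and a tolerance $\tau>0$, define the *load* $\Psi=\sum_u\min\{1,x_u^2/\tau^2\}$.

**Lemma 3** (CountSketch [15]). *There is a linear sketch with $O(w\log N)$ counters that, if $\Psi\le w/10$, answers a query $v$ with an integer $\hat x_v$ such that $|\hat x_v-x_v|\le\tau$, except with probability $N^{-10}$.*

*Proof.* Each row hashes the coordinates into $w$ counters with random signs, using pairwise independent hash functions. A coordinate larger than $\tau$ in absolute value collides with $v$ with probability $1/w$. The other coordinates add noise of mean zero and variance at most $\sum_{|x_u|\le\tau}x_u^2/w$. By a union bound and Chebyshev's inequality, a row errs by more than $\tau$ with probability at most $\Psi/w\le1/10$. Take the median of an odd number $O(\log N)$ of rows. ∎

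We work at the *scales* $d=1,2,4,\dots,2^{\lceil\log_2N\rceil}$, and write $J$ for their number. Let $\varphi_d$ be the function that rises linearly from $0$ at $d/2$ to $1$ at $d$, falls linearly to $0$ at $2d$, and vanishes elsewhere. It is $(2/d)$-Lipschitz, and $\sum_d\varphi_d(x)=1$ for $1\le x\le N$.

Each estimator has a *type* $(s,r)$, where $1\le s\le2$, $r\ge1$ and $sr\le k-1$. It takes two inputs $Z$ and $W$, which are *valid* if

$$
1\le Z\le\Gamma,\qquad W\ge\max\{1,\;F_s/Z^{1/r}\}.\tag{3}
$$

Section 4.5 shows how to find valid inputs. Let $\beta\le1/(4k)$ be a sufficiently small constant multiple of $\varepsilon$, and set

$$
\gamma=\frac{\beta^k}{12},\quad A=\beta^{-2k-2},\quad B=k+\Big\lceil\frac{8kA}{\beta^2}\Big\rceil,\quad w=\Big\lceil\frac{4000JA^2W}{\gamma^2}\Big\rceil=\tilde O(W).
$$

Let $\langle x\rangle$ be the least power of two that is at least $\min\{1,x\}$. Nodes are sampled with probabilities of this form, by $2k$-wise independent hash functions of $O(\log N)$ bits each.

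Suppose that we sample nodes with probability $\pi$ and sketch their degrees with tolerance $\gamma d$. Since $\min\{1,x^2\}\le x^s$, the load satisfies

$$
\mathbb E\,\Psi\le\pi\gamma^{-2}F_s/d^s.\tag{4}
$$

NNS consists of two estimators.

* **Non-stars, type $(1,k/2)$.** Sample nodes with probability $p=\langle A/Z^{1/k}\rangle$. Recover the induced subgraph $g$ from a sketch of its edges, and output $\mathrm{sub}(H,g)/p^k$.
* **The star, type $(2,(k-1)/2)$.** At each scale, independently, sample nodes with probability $\pi_d=\langle Ad^{k-1}/Z\rangle$ and sketch their degrees. Output the sum of $\varphi_d(\hat d_v)\binom{\hat d_v}{k-1}/\pi_d$ over all scales and sampled nodes.

**Theorem 1.** *For $1\le L\le N$, NNS estimates every statistic with promise $L$ in one pass and $\tilde O(N/L^{2/k})$ bits. For the number of stars it uses $\tilde O(N/L^{2/(k-1)})$ bits. Both bounds hold even if edges may be deleted.*

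*Proof.* See Appendix A. ∎

NNS samples all $k$ nodes of a copy at the same low rate. To improve on it, we use the low rate only for the nodes that cannot be reached through an earlier edge of the copy.

## 4 Priority Graphlet Sampling (PGS)

### 4.1 The algorithm

Fix a non-star pattern $H$, and write $\nu=\nu(H)$ and $\rho=\rho(H)$. Then $k/3\le\rho\le k/2$. PGS has type $(s,\rho)$ with $s=k/\rho-1$. This is a type because $1\le s\le2$ and $s\rho=k-\rho\le k-1$.

Algorithm 1 runs independently at each scale $d$, with

$$
p=\langle A/d\rangle,\qquad q=\big\langle A\,(d^k/Z)^{1/\rho}\big\rangle .
$$

One hash function makes each node *visible* with probability $p$. An independent one makes it *marked* with probability $q$. A node that is both is a *candidate*. A sketch of width $w$ tracks the degrees of the candidates, counting all their edges in $G$.

A candidate enters the pool $\sigma$ once its degree appears large enough. Priority then spreads from the pool by *tokens*. Each token sits on a node, has a depth, and accepts at most $B$ edges. A node may hold several tokens.

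```
Algorithm 1: PGS at scale d
 1  σ = {}, g = {}
 2  for each new edge e:
 3      update the sketch at each candidate endpoint of e
 4      for each candidate endpoint u not in σ with estimated degree ≥ 2γd:
 5          add u to σ and place a token of depth 0 on u
 6      if |σ| > w: abort
 7      if both endpoints of e are visible:
 8          list the tokens on the endpoints that have accepted fewer than B edges
 9          for each listed token, of depth i:
10              the token accepts e; store e and its arrival time in g
11              if i < k−1: place a token of depth i+1 on the other endpoint
```

Each pool node gives rise to $O(B^k)$ tokens and stored edges. Hence the memory is always $\tilde O(W)$, whether or not the inputs are valid.

An edge of a copy $K$ is *opening* if it arrives before all adjacent edges of $K$. The opening edges form a matching, so their number $b_K$ is at most $\nu$. The *seed* of an opening edge is its inner endpoint, or the one with the smaller label if both are inner. The *anchor* $a_K$ is the seed of the first edge of $K$.

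The copy $K$ is *selected* at scale $d$ if all its nodes are visible and all its seeds are marked. Let $I_{d,K}$ indicate this event, which has probability $\pi_{d,K}=p^kq^{b_K}$. Write $g_d$ for the graph stored at scale $d$. PGS outputs

$$
X=\sum_d\ \sum_{K\subseteq g_d}\varphi_d(\hat d_{a_K})\,\frac{I_{d,K}}{\pi_{d,K}},\tag{5}
$$

where $\hat d_{a_K}$ is the final estimate from the sketch at scale $d$. Every term can be computed from the stored arrival times, the hash functions and the sketch.

### 4.2 Example

Let $K$ be the 4-cycle on the nodes $1,2,3,4$. Suppose its edges arrive in the order $12,23,34,41$. Only the edge $12$ is opening. If node 1 is in the pool by then, tokens pass to nodes 2, 3 and 4 in time for the remaining edges. The selection probability is $p^4q$.

Now suppose the order is $12,34,23,41$. No earlier edge of $K$ leads to $34$, so node 3 is a second seed. The selection probability falls to $p^4q^2$. This is how the matching number enters the bound.

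### 4.3 The nearly unbiased estimator

Assume in Sections 4.3 and 4.4 that the inputs are valid. Since $pq\le4A^2d^s/Z^{1/\rho}$, equations (3) and (4) bound the expected final load at each scale by $4A^2\gamma^{-2}W$. By Markov's inequality, all $J$ final loads are at most $w/10$ with probability at least $0.99$. Loads only grow during the stream.

Let $\mathcal E$ be the event that these load bounds hold and that every estimate, at every time and every scale $d$, is within $\gamma d$ of the current degree. Lemma 3 and a union bound give $\Pr[\mathcal E]\ge0.98$. On $\mathcal E$, each pool node has degree at least $\gamma d$ and adds one to the load. So the algorithm does not abort.

Call a copy *crowded* at scale $d$ if one of its nodes has more than $B$ visible neighbours.

**Lemma 4.** *Assume $\mathcal E$. If a regular copy $K$ is selected and not crowded at scale $d$, and $d_{a_K}>d/4$, then $K\subseteq g_d$.*

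*Proof.* By (R3), an opening edge has rank greater than $\beta^kd/4=3\gamma d$ at its seed. So the seed holds a token of depth 0 when that edge reaches Line 7. Since $K$ is not crowded, a token on a node of $K$ never has to refuse an edge of $K$.

We use induction on the edges of $K$ in arrival order. The claim is that all edges so far are stored and that, if they touch $j$ nodes, each of these nodes holds a token of depth at most $j-1$.

An edge with two new endpoints is opening. Its seed accepts it and gives the other endpoint a token of depth 1. An edge with one new endpoint is accepted by a token of depth at most $j-1\le k-2$, and the new node receives a token of depth at most $j$. An edge with no new endpoint is accepted by an existing token. ∎

We compare $X$ with the ideal estimator

$$
Y=\sum_dY_d,\qquad Y_d=\sum_{K\text{ regular}}\varphi_d(d_{a_K})\,\frac{I_{d,K}}{\pi_{d,K}}.
$$

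The weights $\varphi_d$ sum to one, so $\mathbb E\,Y$ is the number of regular copies.

On $\mathcal E$, a pair $(d,K)$ contributes to neither $X$ nor $Y$ unless $d/4<d_{a_K}<4d$. Each copy has at most four such scales. The anchor of a selected copy is a candidate, so its two weights differ by at most $2\gamma$. Summing over these pairs and using Lemma 4, we get

$$
|X-Y|\,\mathbf 1_{\mathcal E}\le\sum_{(d,K)}\frac{I_{d,K}}{\pi_{d,K}}\Big(2\gamma+\mathbf 1[K\text{ irregular}]+\mathbf 1[K\text{ regular and crowded}]\Big).
$$

By Lemma 2, the first two terms contribute $O(\beta\Gamma)$ in expectation.

For the third term, (R1) gives $D_K<4d/\beta$. Given that $K$ is selected, each node outside $K$ is still visible with probability $p\le2A/d$. Thus a node of $K$ has at most $8A/\beta$ visible neighbours outside $K$ in expectation. By Markov's inequality, $K$ is crowded with conditional probability at most $8kA/(\beta(B-k))\le\beta$. We have proved the following.

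**Lemma 5.** *We have $\mathbb E\,Y=\mathrm{sub}(H,G)-O(\beta\Gamma)$ and $\mathbb E\big[|X-Y|\,\mathbf 1_{\mathcal E}\big]=O(\beta\Gamma)$.*

### 4.4 The variance

The scales are independent, so $\mathrm{var}(Y)=\sum_d\mathrm{var}(Y_d)$. Let $\mathcal K_d$ be the set of regular copies with $d/2<d_{a_K}<2d$. Only these contribute to $Y_d$, and $\sum_d|\mathcal K_d|\le2\,\mathrm{sub}(H,G)=O(\Gamma)$. By (R1), their nodes have degree less than $2d/\beta$. By (R2), if $\mathcal K_d$ is nonempty, then

$$
d<2\,\Gamma^{1/k}/\beta.\tag{6}
$$

Two node-disjoint copies are selected independently. Suppose $K$ and $K'$ share $i\ge1$ nodes, where $K=K'$ is allowed. They share at most $\nu$ seeds, so the covariance of their terms is at most

$$
\frac{\mathbb E[I_{d,K}I_{d,K'}]}{\pi_{d,K}\,\pi_{d,K'}}\le p^{-i}q^{-\nu}.
$$

For fixed $K$, there are $O((d/\beta)^{k-i})$ such copies $K'\in\mathcal K_d$. To see this, fix the shared nodes in $O(1)$ ways and embed a spanning tree rooted at one of them. Therefore

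$$
\mathrm{var}(Y_d)\le O(|\mathcal K_d|)\sum_{i=1}^k(d/\beta)^{k-i}p^{-i}q^{-\nu}.\tag{7}
$$

There are three cases.

* If $q<1$, then $q^{-\nu}\le q^{-\rho}\le\Gamma/(Ad^k)$ and $p^{-1}\le d$. Each summand in (7) is at most $\beta^{-k}\Gamma/A$.
* If $q=1$ and $p<1$, then $p^{-1}\le d/A$. Each summand is at most $\beta^{-k}d^k/A$, which is $O(\beta^{-2k}\Gamma/A)$ by (6).
* If $p=q=1$, then $Y_d$ is constant.

Summing over the scales and substituting $A=\beta^{-2k-2}$ gives the variance bound.

**Lemma 6.** $\mathrm{var}(Y)=O(\beta^2\Gamma^2)$.

By Lemmas 5 and 6, $\mathbb E\big[|X-\mathrm{sub}(H,G)|\,\mathbf 1_{\mathcal E}\big]=O(\beta\Gamma)$. Hence, for valid inputs, $X=\mathrm{sub}(H,G)\pm\varepsilon\Gamma$ with probability at least $0.95$.

### 4.5 The best pool size

It remains to choose $Z$ and $W$. We cannot first estimate $\Gamma$, because that may cost more memory than counting $H$. A low degree moment serves instead.

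**Lemma 7.** *Suppose $\Gamma\ge L$ and $1\le L\le N$. For any type $(s,r)$, there is a known $W=O(N/L^{1/r})$ with the following property. From a linear sketch of $\tilde O(1)$ bits one can compute a power of two $Z$ such that $(Z,W)$ is valid with probability at least $0.99$.*

*Proof.* Nodes outside $V^*$ have degree less than $k$. Lemma 1 and the power mean inequality give

$$
F_s\le k^2N+O\big(N(\Gamma/N)^{s/(k-1)}\big)\le C_0\,N(\Gamma/L)^{1/r}
$$

for a constant $C_0\ge1$. The last step uses $L\le N$, $\Gamma/L\ge1$ and $s/(k-1)\le1/r$. Put $W=4C_0N/L^{1/r}$. Then $W\ge1$ and $4F_s/W\le\Gamma^{1/r}$.

For $1\le s\le2$, a linear sketch of polylogarithmic size gives $\hat F\in[F_s/2,F_s]$ with probability $0.99$ [19], [20]. Let $Z$ be the largest power of two not exceeding $\max\{1,(4\hat F/W)^r\}$. Then $Z\le\Gamma$, and $Z^{1/r}\ge2\hat F/W\ge F_s/W$. ∎

We run the estimator with this $W$ for every power of two $Z\le N^k$, using randomness independent of the sketch in Lemma 7. At the end we report the run that the lemma chooses. For a general statistic, we apply PGS to each non-star term and Theorem 1 to the star term. We rescale $\varepsilon$, take medians, and add the results. This proves our main upper bound.

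**Theorem 2.** *For $1\le L\le N$, every statistic $f$ can be estimated with promise $L$ in one pass and $\tilde O(N/L^{1/\rho(f)})$ bits. Connected graphs have $\Gamma\ge N/k$, so on them $\tilde O(N^{1-1/\rho(f)})$ bits suffice.*

## 5 Lower Bounds

Each quantity in (1) has its own obstruction. A small dense cluster gives $k/3$, a single hub gives $(k-1)/2$, and a matching that arrives early gives $\nu$.

Call $f$ *$r$-hard* if there are constants $c,C>0$ with the following property. For all integers $\ell\ge C$ and $n\ge C\ell$, a one-pass algorithm needs $\Omega(n/\ell^{1/r})$ bits to output $f(G)\pm c\ell$ with probability $0.99$ on all graphs with at most $Cn$ nodes and at most $C\ell$ graphlets. We may always increase $C$.

### 5.1 Clusters and hubs

We use multi-party disjointness. There are $t$ players, each holding a subset of $\{1,\dots,U\}$. The sets are either pairwise disjoint, or they all share one element and are otherwise disjoint. Deciding which case holds, with small constant error, takes $\Omega(U/t)$ bits of blackboard communication [21], [22]. A constant-pass streaming algorithm that decides it therefore needs $\Omega(U/t^2)$ bits.

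**Lemma 8.** *Every statistic $f$ is $(k/3)$-hard, even for a constant number of passes.*

*Proof.* Choose a pattern $H$ with $c_H\ne0$ and the fewest edges. Then $f(H)=c_H$. Let $H[a]$ be the blow-up of $H$ in which node $i$ is replaced by $a_i$ pairwise non-adjacent twins. Then

$$
f(H[a])=\sum_{m_1+\dots+m_k=k}f(H[m])\prod_i\binom{a_i}{m_i}.
$$

In the degree-$k$ part of this polynomial, the coefficient of $a_1\cdots a_k$ is $f(H)\ne0$. So that part takes a value $\lambda\ne0$ at some fixed vector $a$ of positive integers.

Let $d=\lceil\ell^{1/k}\rceil$ and $R=H[da]$. Then $f(R)=\lambda d^k+O(d^{k-1})$, so $|f(R)|=\Omega(\ell)$. The graph $R$ has $O(d)$ nodes and $O(\ell)$ graphlets. Greedy colouring splits its edges into $t=O(d)$ matchings.

Reserve a block of $|V(R)|$ nodes for each of $U=\lceil n/d\rceil$ elements. Player $j$ inserts the $j$th matching into the block of every element in their set. If the sets are disjoint, then $G$ is a matching and $f(G)=0$. Otherwise $G$ is the disjoint union of $R$ and a matching, and $f(G)=f(R)$. The memory is therefore $\Omega(n/d^3)=\Omega(n/\ell^{3/k})$. ∎

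**Lemma 9.** *If the star has a nonzero coefficient in $f$, then $f$ is $((k-1)/2)$-hard, even for a constant number of passes.*

*Proof.* Lemma 8 covers $k=3$, so let $k\ge4$. Take $U=n$ and $t=k\lceil\ell^{1/(k-1)}\rceil$, with one node for each element. Each player attaches a fresh leaf to every element in their set. At most $n+t$ leaves are used, and the players number them by passing on a counter of $O(\log n)$ bits.

Disjoint sets give a matching, so $f(G)=0$. Otherwise there is also a star with $t$ leaves. Then $\Gamma=\binom t{k-1}=\Theta(\ell)$ and $|f(G)|=\Theta(\ell)$. The memory is at least $\Omega(n/t^2)-O(\log n)$. This is $\Omega(n/\ell^{2/(k-1)})$, since $n/t^2=\Omega(n^{1/3})$. ∎

### 5.2 Early matchings

We need a sparse form of Boolean hidden hypermatching [14]. Fix a constant $t\ge1$. Alice holds a uniform $x\in\{0,1\}^n$. Bob holds $\ell$ uniformly random disjoint $t$-tuples of indices and a vector $z\in\{0,1\}^\ell$. In the *planted* case, $z$ lists the parities of $x$ on the tuples. In the *null* case, $z$ is uniform and independent. The proof below follows Gavinsky et al. [23].

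**Lemma 10.** *If $n\ge1200\,t\ell$, then Bob needs a message of $\Omega(n/\ell^{1/t})$ bits from Alice to identify each case with probability $2/3$.*

*Proof.* Put $m=n/(1200\,\ell^{1/t})$. The claim is trivial for $m\le14$. Otherwise, fix a deterministic protocol with at most $m-7$ bits. Except with probability $2^{-7}$, the set $\mathcal X$ of inputs consistent with the message has size at least $2^{n-m}$. For such a set, define

$$
\Phi_j=\sum_{|T|=j}\Big(\mathbb E_{x\in\mathcal X}(-1)^{\sum_{i\in T}x_i}\Big)^2 .
$$

The Kahn–Kalai–Linial inequality [24] gives $\sum_j\delta^j\Phi_j\le(2^n/|\mathcal X|)^{2\delta/(1+\delta)}\le4^{\delta m}$ for $0\le\delta\le1$. Taking $\delta=\min\{1,j/m\}$ gives $\Phi_j\le(4\max\{1,m/j\})^j$.

The union of any $i$ specified tuples is a uniform set of size $ti$. Consider the $\ell_1$ distance between the law of the parities, given the message and the tuples, and the uniform law. By Cauchy–Schwarz and Parseval's identity, its expected square is at most

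$$
\sum_{i=1}^{\ell}\binom\ell i\frac{\Phi_{ti}}{\binom n{ti}}\le\sum_{i=1}^{\ell}\left[\frac{3\ell}{i}\Big(\frac{4\max\{ti,m\}}{n}\Big)^t\right]^i .
$$

If $ti\le m$, the bracket is at most $3\cdot300^{-t}$. Otherwise it is at most $12t\ell/n$. Both are at most $1/100$, so the sum is at most $1/99$. Bob's views in the two cases are therefore within total variation distance $0.1$. Averaging extends this to randomized protocols. ∎

**Lemma 11.** *Every statistic $f$ is $t$-hard for $t=\max\{\nu(H):c_H\ne0\}$.*

*Proof.* Among the patterns with $c_H\ne0$ and $\nu(H)=t$, choose $H$ with the fewest edges. Fix a matching $e_1,\dots,e_t$ in $H$. For $y\in\{0,1\}^t$, let $H_y$ be $H$ without the edges $e_j$ for which $y_j=0$. We claim that

$$
\sum_y(-1)^{t-|y|}f(H_y)=c_H.\tag{8}
$$

Indeed, the alternating sum cancels each connected spanning subgraph of $H$ that misses some $e_j$. The surviving subgraphs have matching number $t$. By the choice of $H$, all of them except $H$ have coefficient zero.

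Reserve a separate pair of nodes $P(i,b)$ for every index $i\le n$ and bit $b$. Alice inserts an edge on each pair $P(i,x_i)$ and sends the memory to Bob.

For each tuple $(i_1,\dots,i_t)$, Bob draws uniform bits $b_1,\dots,b_t$ whose parity is the corresponding entry of $z$. He identifies the endpoints of $e_j$ with $P(i_j,b_j)$ and adds $k-2t$ fresh nodes. He then inserts the edges of $H$ outside the matching. These $k$ nodes induce $H_y$, where $y_j=1$ exactly when $b_j=x_{i_j}$.

The rest of the graph consists of isolated edges and nodes, so $\Gamma\le\ell$. The $\ell$ vectors $y$ are independent. They are uniform in the null case, and uniform with an even number of zeros in the planted case. By (8), the two means of $f(G)$ differ by $2^{-t}|c_H|\ell$. Both variances are $O(\ell)$. By Chebyshev's inequality, for small $c$ and large $\ell$ an estimate within $\pm c\ell$ identifies the case with probability at least $2/3$. Lemma 10 completes the proof. ∎

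### 5.3 Optimality of PGS

**Theorem 3.** *For every statistic $f$ there is an $\varepsilon>0$ such that, for all $1\le L\le N$, estimating $f$ with promise $L$ in one pass takes $\Omega(N/L^{1/\rho(f)})$ bits. On connected graphs it takes $\Omega(N^{1-1/\rho(f)})$ bits.*

*Proof.* By Lemmas 8, 9 and 11, $f$ is $\rho(f)$-hard. Let $n$ be a small constant fraction of $N$. Choose $\ell=\Theta(L)$ with $C\le\ell\le n/C$, and let $G$ be a graph as in the definition of hardness.

Add a disjoint clique with at least $L$ and at most $O(L)$ graphlets, and add isolated nodes to reach $N$ nodes. The new graph meets the promise and has $O(\ell)$ graphlets. The value of $f$ on the clique is known. So an estimate with small $\varepsilon$ gives $f(G)\pm c\ell$, which proves the first bound.

For connected graphs take $\ell=\Theta(N)$. For $h=1,\dots,k$, form $G_h$ by attaching $h$ pendant paths, each with $k$ edges, to every node of $G$. Join the far ends of all these paths by one linking path, and lengthen it to reach $N$ nodes. The graph $G_h$ is connected.

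A graphlet of $G_h$ that meets $V(G)$ cannot reach the linking path. It consists of a connected set in $G$ and initial segments of pendant paths. The graph $G$ has $O(N+\Gamma(G))=O(N)$ connected sets of size at most $k$, because each lies in a graphlet or in a component with fewer than $k$ nodes. The graphlets that avoid $V(G)$ lie in a known graph of bounded degree. Hence $\Gamma(G_h)=O(N)$.

Let $\Pi(h)$ be the contribution to $f(G_h)$ of the graphlets that meet $V(G)$. The rest of $f(G_h)$ is known. Using $j$ of the pendant paths at a node contributes a factor $\binom hj$, and a graphlet uses at most $k-1$ paths in total. So $\Pi$ is a polynomial of degree at most $k-1$, and $\Pi(0)=f(G)$. Its $k$th finite difference vanishes, which gives

$$
f(G)=\sum_{h=1}^k(-1)^{h-1}\binom kh\,\Pi(h).
$$

Running the algorithm on $G_1,\dots,G_k$ in parallel therefore gives $f(G)\pm O(\varepsilon N)$. For small $\varepsilon$ this is within $\pm c\ell$. ∎

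### 5.4 Implications of Theorems 2 & 3

**Corollary 1.** *All frequencies $\mu_H$ can be estimated to within $\pm\varepsilon$ in one pass with $\tilde O(N/L^{1/\lfloor k/2\rfloor})$ bits under promise $L$, and with $\tilde O(N^{1-1/\lfloor k/2\rfloor})$ bits on connected graphs. For small constant $\varepsilon$, both bounds are optimal up to logarithmic factors, even for the frequency of any single pattern.*

*Proof.* Every pattern has $\rho(H)\le\lfloor k/2\rfloor$. For the upper bound, estimate $\mathrm{ind}(H,G)$ and $\Gamma$, and divide.

By (2), the clique has a nonzero coefficient in $\mathrm{ind}(H,\cdot)$, so this statistic has $\rho=\lfloor k/2\rfloor$. Let $G'$ be one of the graphs built in the proof of Theorem 3, with room left for $O(\ell)$ more nodes. It has $O(\ell)$ graphlets. It suffices to recover $x=\mathrm{ind}(H,G')$ from frequencies.

Choose connected bounded-degree graphs $Q_1$ and $Q_2$, each with $\ell+O(1)$ graphlets, whose counts $x_i=\mathrm{ind}(H,Q_i)$ satisfy $x_1-x_2=\Omega(\ell)$. If $H$ is not a path, take a chain of copies of $H$ joined by single edges, and a path. If $H$ is a path, take a path and a chain of $k$-cliques.

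Add $Q_i$ to $G'$. In the connected case, attach it by one edge to the linking path, which creates $O(1)$ further graphlets. The frequency of $H$ becomes

$$
\mu_i=\frac{x+x_i}{\Gamma(G')+\ell}+O(1/\ell).
$$

Thus $\mu_1-\mu_2=\Omega(1)$ and $x=\mu_2(x_1-x_2)/(\mu_1-\mu_2)-x_2+O(1)$. Errors of $\varepsilon$ in the two frequencies give an error of $O(\varepsilon\ell+1)$ in $x$. This suffices when $\varepsilon$ is small and $C$ is large. ∎

The term $\nu(H)$ in (1) is exactly the price of having only one pass.

**Corollary 2.** *With any constant number of passes that is at least $k+1$, Theorems 2 and 3 hold with $\rho(H)$ replaced by $k/3$ for all non-stars. The frequency vector then takes $\tilde\Theta(N/L^{2/(k-1)})$ bits. For odd $k$, this equals the one-pass bound.*

*Proof.* Lemmas 8 and 9 hold for constant passes, and the reductions above preserve the number of passes. For the frequency vector, apply them to the induced star count, in which the star has coefficient one.

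For the upper bound, run PGS with $\rho=k/3$. Let the inner node with the smallest label be the anchor and the only seed of a copy. Execute only Lines 3–6 in the first pass. In pass $i+2$, for $0\le i\le k-1$, execute only Lines 7–11, with the tokens of depth $i$.

Under the hypotheses of Lemma 4, the anchor enters the pool by its last edge, since $d/4\ge3\gamma d$. A node at distance $i$ from the anchor in $K$ then receives a token of depth $i$, so all edges of $K$ are stored. The rest of Sections 4.3–4.5 applies with $\nu$ replaced by $1$. ∎

## 6 Conclusion and Discussion

We have determined the one-pass memory of every graphlet statistic at error $\varepsilon\Gamma$, up to logarithmic factors. The key fact is Lemma 2. Apart from stars, copies with unbalanced degrees, very large degrees or very early edges make up a negligible share of all graphlets. On the remaining copies, following adjacent edges has small variance, and a degree sketch keeps the pool small.

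The results are asymptotic, and we have not run experiments. The dependence on $1/\varepsilon$ is a polynomial of degree $O(k^2)$, which we have not optimized. The error is additive, so it gives a small relative error only for patterns with a substantial share. With deletions, Theorem 1 is optimal for the frequencies when $k$ is even. The exponent of each individual pattern under deletions, or in a random order, is not settled here.

## Appendix A: Proof of Theorem 1

By Lemma 7, it suffices to show that both estimators are accurate for valid inputs. Both use only linear sketches of $\tilde O(W)$ bits, queried at the end, so they allow deletions. In that case, ranks refer to any fixed order of the final edges.

**Non-stars.** The expected number of edges in $g$ is $p^2M\le2A^2F_1/Z^{2/k}\le2A^2W$. So $g$ has at most $w/10$ edges with probability at least $0.99$. Apply Lemma 3 to the edge indicator vector of $g$ with $\tau=1/2$. The load is the number of edges, and the integer estimates recover $g$ exactly with high probability.

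By Lemma 2, irregular copies contribute $O(\beta\Gamma)$ both to the true count and to the expected estimate. The contribution of the regular copies is unbiased, and it is constant if $p=1$. If $p<1$, then $p^{-1}\le\Gamma^{1/k}/A$. Counting overlapping pairs as in (7), with the degree bound (R2), bounds its variance by

$$
O(\Gamma)\sum_{i=1}^k(\Gamma^{1/k}/\beta)^{k-i}p^{-i}=O(\beta^{-k}\Gamma^2/A)=O(\beta^2\Gamma^2).
$$

Hence the expected absolute error is $O(\beta\Gamma)$, and Markov's inequality applies.

**The star.** We have $\pi_d\le2A\min\{1,d^{k-1}/Z\}\le2Ad^2/Z^{2/(k-1)}$. By (4), each expected load is at most $2A\gamma^{-2}W$. As in Section 4.3, with probability at least $0.98$ all final estimates at each scale $d$ are within $\gamma d$. Call this event $\mathcal E$.

Put $\psi_d(x)=\varphi_d(x)\binom x{k-1}$. Let $X$ be the output, and let $Y$ be the same sum with the true degrees. Then $\mathbb E\,Y=\sum_v\binom{d_v}{k-1}$, which is the number of stars. Only scales with $\pi_d<1$ contribute to the variance, and $\psi_d(d_v)\le(2d)^{k-1}$. So

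$$
\mathrm{var}(Y)\le\sum_{d:\,\pi_d<1}\sum_v\frac{\psi_d(d_v)^2}{\pi_d}\le\frac{2^{k-1}Z}{A}\,\mathbb E\,Y=O(\beta^2\Gamma^2).
$$

Assume $\mathcal E$. If $\gamma d<1$, the integer estimates are exact. Otherwise $d\ge4k$, and $\psi_d(\hat d_v)\ne\psi_d(d_v)$ forces $k\le d/4<d_v<4d$. Such a node lies in $V^*$ and has at most four such scales. The function $\psi_d$ is $O(d^{k-2})$-Lipschitz, so the difference is $O(\gamma d_v^{k-1})$. Lemma 1 now gives $\mathbb E\big[|X-Y|\,\mathbf 1_{\mathcal E}\big]=O(\gamma\Gamma)$. Markov's and Chebyshev's inequalities finish the proof. ∎

## References

[1] N. Pržulj. Biological network comparison using graphlet degree distribution. *Bioinformatics*, 2007.

[2] N. Shervashidze, S. V. N. Vishwanathan, T. Petri, K. Mehlhorn, K. Borgwardt. Efficient graphlet kernels for large graph comparison. AISTATS 2009.

[3] D. Kane, K. Mehlhorn, T. Sauerwald, H. Sun. Counting arbitrary subgraphs in data streams. ICALP 2012.

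[4] J. Kallaugher, M. Kapralov, E. Price. The sketching complexity of graph and hypergraph counting. FOCS 2018.

[5] R. Jayaram, J. Kallaugher. An optimal algorithm for triangle counting in the stream. APPROX 2021.

[6] H. Fichtenberger, P. Peng. Approximately counting subgraphs in data streams. PODS 2022.

[7] Y. Bourreau, M. Bressan, T-H. H. Chan, Q. Kuang, M. Sozio. Efficient streaming algorithms for graphlet sampling. NeurIPS 2024.

[8] M. Bressan, T-H. H. Chan, Q. Kuang, M. Sozio. An efficient streaming algorithm for approximating graphlet distributions. SIGMOD 2026. arXiv:2604.25400.

[9] R. Etemadi, J. Lu. PES: Priority edge sampling in streaming triangle estimation. arXiv:1812.01200, 2018.

[10] O. Frank. Sampling and estimation in large social networks. *Social Networks*, 1978.

[11] H. Jowhari, M. Ghodsi. New streaming algorithms for counting triangles in graphs. COCOON 2005.

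[12] A. Pavan, K. Tangwongsan, S. Tirthapura, K.-L. Wu. Counting and sampling triangles from a graph stream. *PVLDB*, 2013.

[13] M. Jha, C. Seshadhri, A. Pinar. A space efficient streaming algorithm for triangle counting using the birthday paradox. KDD 2013.

[14] E. Verbin, W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. SODA 2011.

[15] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[16] P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.

[17] A. McGregor, S. Vorotnikova, H. Vu. Better algorithms for counting triangles in data streams. PODS 2016.

[18] R. Curticapean, H. Dell, D. Marx. Homomorphisms are a good basis for counting small subgraphs. STOC 2017.

[19] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. STOC 1996.

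[20] D. Kane, J. Nelson, D. Woodruff. On the exact space complexity of sketching and streaming small norms. SODA 2010.

[21] A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. STACS 2009.

[22] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. RANDOM 2009.

[23] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC 2007.

[24] J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. FOCS 1988.
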